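# Tight Efficiency–Deficit Trade-offs for Cooperative Production with Subadditive Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong, Weng, Yu, Qu and Yiu (2020) study $n$ producers with private costs and capacities who jointly make a virtual product. Their auction, PVCG, is truthful, efficient, individually rational and budget balanced, under assumptions that turn out to force the product's value to be additive across producers. We determine what truthful, individually rational mechanisms can attain for all subadditive values.

A deterministic, prior-free variant of PVCG obtains half of the optimal surplus $S^*$ with no deficit. No larger constant is possible, even under a known independent prior. To guarantee a share $\rho\in[\frac12,1]$, the least worst-case deficit in units of $S^*$ is

$$\frac n2\Big(2-\frac1\rho\Big)\qquad\text{and}\qquad \frac n2\Big(2\rho-1-(1-\rho)\ln\frac{\rho}{1-\rho}\Big)$$

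for deterministic and randomized mechanisms respectively, each within an additive $1$.

If the value is a locally Lipschitz function of the pooled inputs and costs may be nonconvex, the best budget-balanced share is either $0$ or at least $\frac12$. If merging two groups adds at most $\sigma$ to their value, surplus $\frac12(S^*-\sigma H_n)$ is attainable with no deficit, where $H_n$ is the harmonic number. Neither coefficient can be improved.

## 1 Introduction

A federated learning consortium buys data from its members and sells the model trained on that data. Only the members know how much they can supply and at what cost, so the consortium must leave them information rents. If it has no sponsor, these rents must come out of its sales.

Cong et al. (2020) separate the two sides of this business. A Crémer–McLean mechanism turns the consumers' value into income, and the procurement auction PVCG distributes the income. They prove that PVCG can be efficient without a deficit if the value is superadditive and has decreasing cross marginal returns. Only additive values have both properties (Proposition 1). For other values, they suggest keeping the efficient allocation and training a neural network to minimize the violated constraints.

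We ask how far the guarantee can be extended if the allocation may change too. A natural class to consider is that of subadditive values, for which two groups are never worth more together than apart. It includes, for instance, a learning curve that reaches a plateau and then doubles once a critical amount of data is available.

Our contributions are as follows.

1. For every subadditive value, we give a deterministic auction that is truthful, ex-post individually rational and ex-post weakly budget balanced, and obtains half of the optimal surplus. It needs no prior, and it allows vector inputs, private capacities and arbitrary continuous nondecreasing costs. As $n$ grows, one half is optimal even for Bayesian mechanisms with independent types (Corollary 1 and Proposition 6).
2. For every larger share, we determine the worst-case deficit over subadditive values to within $S^*$ (Theorem 1). For small $\varepsilon$ and large $n$, a share $\frac12+\varepsilon$ costs about $2\varepsilon nS^*$ with deterministic mechanisms and about $2\varepsilon^2nS^*$ with randomized ones.
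3. For locally Lipschitz functions of the pooled inputs, with nonconvex costs allowed, we show that subadditivity is the exact boundary. One pair of bundles with a strict synergy reduces the budget-balanced share to zero (Theorem 2).
4. For synergies of size at most $\sigma$, we give an explicit budget-balanced auction with surplus at least $\frac12(S^*-\sigma H_n)$. Each of the two coefficients is optimal as $n$ grows (Theorem 3 and Proposition 7).

Like Cong et al., we take the demand-side income as given and place no limit on computation.

## 2 Related Works

Deng et al. (2024) study procurement under the same constraints, with single-item sellers and submodular values. They show that VCG has no deficit there, and they design polynomial-time auctions with bicriteria guarantees. Eden et al. (2026) and Cui et al. (2026) maximize surplus under a fixed budget, for additive and submodular values respectively. Bei et al. (2026) derive a subsidy–efficiency frontier for Bayesian matching markets, where the deficit of VCG never exceeds the optimal surplus. We know of no published multiplicative guarantee or frontier for self-financing procurement with general subadditive values.

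The closest technique is the Potential Mechanism of Dobzinski and Ovadia (2017), which builds on Blumrosen and Dobzinski (2014). It runs VCG with the potential of Hart and Mas-Colell (1989) in place of the true objective and approximates the social cost within a logarithmic factor. We take from it the idea of controlling payments through the marginals of a substitute objective.

Our substitute is a different one. It is the potential of a semivalue (Dubey, Neyman and Weber 1981; Calvo and Santos 1997). Averaging over random subsets is itself a familiar tool, used for subadditive functions by Feige (2009) and for auxiliary objectives by Filmus and Ward (2014). What is new here is the particular average, its mixtures with the true value, and the proof that these trace both optimal frontiers.

The negative results draw on three known ideas:

- Projects that need many agents are hard to finance (Mailath and Postlewaite 1990).
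- Cost recovery can preclude any multiplicative welfare guarantee (Feigenbaum et al. 2003).
- Equal-revenue distributions force a logarithmic loss for an excludable public good (Dobzinski et al. 2018). Proposition 7 adapts this construction.

## 3 Game Settings

The producers are $N=\{1,\dots,n\}$, with $n\ge2$. Inputs lie in $X=\mathbb R_+^d$ or $X=[0,1]^d$. Producer $i$ privately knows a capacity $\bar x_i\in X$ and a continuous nondecreasing cost function $c_i$ with $c_i(0)=0$. If it supplies $x_i\le\bar x_i$ and is paid $p_i$, its utility is $p_i-c_i(x_i)$. As in Cong et al., a producer that cannot deliver an accepted input suffers a prohibitive penalty.

The *technology* $v:X^n\to\mathbb R_+$ is public, continuous and nondecreasing, with $v(0)=0$. It is both the consumers' total value and the coalition's income. In Cong et al. it equals $\sum_jv(x,\theta_j)$, extracted by the method of Crémer and McLean (1985). The surplus and its optimum are

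$$S(x)=v(x)-\sum_ic_i(x_i),\qquad S^*=\max_{x\le\bar x}S(x).$$

For $A\subseteq N$, let $x_A$ be $x$ with all inputs outside $A$ set to zero.

A mechanism maps reports to payments and to an allocation within the reported capacities, possibly at random. At a truthful profile, let $W$ be the surplus and $U_i$ the utility of producer $i$, both averaged over the mechanism's coins. The *deficit*, payments minus income, is

$$D=\sum_iU_i-W.$$

We use the following terms.

- A mechanism is *admissible* if truthful reporting is a dominant strategy for risk-neutral producers and $U_i\ge0$ at every profile.
- It has *share* $\rho$ if $W\ge\rho S^*$ at every profile.
- It has *deficit rate* $\kappa\ge0$ if $D\le\kappa S^*$ at every profile.
- It is *budget balanced* if it has deficit rate $0$.

Some lower bounds cover a larger class. Given an independent prior, a mechanism is *Bayesian feasible* if it is Bayesian incentive compatible and interim individually rational, and satisfies $\mathbb ED\le0$.

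**Assumption 1 (Subadditivity).** For all $x$ and all disjoint $A,B\subseteq N$,
$$v(x_{A\cup B})\le v(x_A)+v(x_B).$$

This places no restriction on how the value depends on one producer's own input. We first compare it with the earlier assumptions.

**Proposition 1 (Scope of the earlier guarantee).** *If $v$ is superadditive and has decreasing cross marginal returns (Assumptions 3 and 4 of Cong et al.), then $v(x)=\sum_iv(x_{\{i\}})$.*

*Proof.* Decreasing cross marginal returns give
$$v(x_{\{1,\dots,i\}})-v(x_{\{1,\dots,i-1\}})\le v(x_{\{i\}})-v(0).$$
Summing over $i$ gives $v(x)\le\sum_iv(x_{\{i\}})$. Their superadditivity assumption is the reverse inequality. ∎

## 4 The Smoothed Procurement Auction

Let $N(q)$ contain each producer independently with probability $q$. For a function $f$ of allocations, define

$$(Mf)(x)=2\int_0^1\mathbb E\,f(x_{N(q)})\,dq. \tag{1}$$

The operator $M$ is linear. It leaves the total cost $\sum_ic_i(x_i)$ unchanged, because $2\int_0^1q\,dq=1$.

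For $\lambda\in[0,1]$, the auction $\mathrm{PVCG}_\lambda$ has four steps.

### Step 1. Producers report their types

Producer $i$ submits a capacity $\hat x_i$ and a cost function $\hat c_i$.

### Step 2. The coordinator maximizes a smoothed surplus

The coordinator selects the lexicographically first maximizer, over $x\le\hat x$, of

$$G(x)=\lambda v(x)+(1-\lambda)(Mv)(x)-\sum_i\hat c_i(x_i).$$

Let $G^*$ be the maximum, and let $G^*_{-i}$ be the maximum subject to $x_i=0$. Under truthful reports, $G=\lambda S+(1-\lambda)MS$.

### Step 3. Producers deliver the selected inputs

Producer $i$ delivers $x_i$, and the coalition earns $v(x)$. The random sets in (1) only serve to define $G$, so the auction is deterministic.

### Step 4. The coordinator pays smoothed marginal contributions

Producer $i$ receives
$$p_i=\hat c_i(x_i)+G^*-G^*_{-i}.$$

At $\lambda=1$ this is PVCG with zero adjustment payments.

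## 5 Theoretical Analyses

The analysis has three parts.

1. Propositions 2–4 bound the share and deficit of $\mathrm{PVCG}_\lambda$, first for fixed $\lambda$ and then for random $\lambda$.
2. Proposition 5 gives matching bounds for all admissible mechanisms, which yields Theorem 1. Proposition 6 extends the barrier at one half to Bayesian mechanisms.
3. Theorem 2 shows that Assumption 1 cannot be relaxed for pooled inputs.

For $\rho\in[\frac12,1]$, put

$$a_{\rm det}(\rho)=2-\frac1\rho,\qquad a_{\rm rand}(\rho)=2\rho-1-(1-\rho)\ln\frac{\rho}{1-\rho},$$

with $a_{\rm rand}(1)=1$. We abbreviate $\ell=2-1/\rho$. Since $1-\ell=(1-\rho)/\rho$,

$$a_{\rm rand}(\rho)=\int_0^\ell\Big(\rho-\frac{1-\rho}{1-t}\Big)dt=\int_0^\ell\frac{\rho(\ell-t)}{1-t}\,dt. \tag{2}$$

**Proposition 2 (Truthfulness and individual rationality).** *For every technology, $\mathrm{PVCG}_\lambda$ is admissible, and $U_i=G^*-G^*_{-i}$.*

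*Proof.* Fix the others' reports. If the report of $i$ leads to an allocation $x$ that it can deliver, its utility is
$$\lambda v(x)+(1-\lambda)(Mv)(x)-c_i(x_i)-\sum_{j\ne i}\hat c_j(x_j)-G^*_{-i}.$$
The last term does not depend on its report. A truthful report maximizes the remaining terms over all $x$ with $x_i\le\bar x_i$ and $x_j\le\hat x_j$ for $j\neq i$. It gives utility $G^*-G^*_{-i}\ge0$. A report that leads to an undeliverable input incurs the penalty. ∎

We next sort the sub-coalitions by size. Fix an allocation $x$. Let $s_k$ be the average of $S(x_A)$ over the sets $A$ of size $k$, and put

$$m_k=\frac{s_0+\dots+s_k}{k+1}.$$

Thus $s_0=0$ and $s_n=S(x)$.

**Lemma 1.** *The average of $(MS)(x_A)$ over the sets of size $k$ is $2m_k$. In particular, $(MS)(x)=2m_n$. Under Assumption 1, $(MS)(x)\ge S(x)$.*

*Proof.* Let $|A|=k$ and let $q$ be uniform on $[0,1]$. The set $A\cap N(q)$ has size $j$ with probability
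$$\int_0^1\binom kjq^j(1-q)^{k-j}\,dq=\frac1{k+1}.$$
Given its size, it is a uniform subset of $A$. If $A$ is uniform too, it is a uniform $j$-subset of $N$. This proves the first claim.

Costs are additive, so Assumption 1 gives $S(x_A)+S(x_{N\setminus A})\ge S(x)$. Hence $s_k+s_{n-k}\ge s_n$. Averaging over $k=0,\dots,n$ gives $2m_n\ge s_n$. ∎

**Proposition 3 (Share and deficit for a fixed weight).** *Under Assumption 1, at every profile $\mathrm{PVCG}_\lambda$ satisfies*

$$S^*\le G^*\le(2-\lambda)W,\qquad D\le\frac{\lambda(n-1)}2\,W.$$

*Proof.* Lemma 1 gives $G\ge S$ pointwise, so $G^*\ge S^*$.

Define $s_k$ and $m_k$ at the selected allocation $x$. Then $s_n=W$. Write $m=m_{n-1}$, so that $m_n=(nm+W)/(n+1)$. By Lemma 1,

$$G^*=\lambda W+2(1-\lambda)m_n=(2-\lambda)m+\mu(W-m),\qquad \mu=\lambda+\frac{2(1-\lambda)}{n+1}>0. \tag{3}$$

Choose $k\in\{0,\dots,n-1\}$ to maximize $m_k$. Then $s_k\ge m_k$. For $k=0$ the two are equal. For $k>0$, the number $m_k$ is a weighted average of $s_k$ and $m_{k-1}$, and $m_{k-1}\le m_k$.

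Draw $i$ uniformly, and then draw a uniform $k$-subset $A$ of $N\setminus\{i\}$. The allocation $x_A$ is feasible without $i$, and $A$ is a uniform $k$-subset of $N$. Therefore

$$\frac1n\sum_iG^*_{-i}\ \ge\ \mathbb E\,G(x_A)=\lambda s_k+2(1-\lambda)m_k\ \ge\ (2-\lambda)m.$$

Together with (3) and Proposition 2, this gives

$$0\le\sum_iU_i\le n\mu(W-m). \tag{4}$$

It follows that $m\le W$, and so $m_n\le W$. By (3), $G^*\le(2-\lambda)W$.

Lemma 1 also gives $m_n\ge W/2$, which rearranges to $n(W-m)\le(n+1)W/2$. By (4),
$$\sum_iU_i\le\frac{\mu(n+1)}2W=\Big(1+\frac{\lambda(n-1)}2\Big)W.$$
Subtracting $W$ gives the bound on $D$. ∎

Drawing the weight at random lowers the deficit needed for a given share.

**Proposition 4 (Share and deficit for a random weight).** *Let Assumption 1 hold and let $\frac12\le\rho<1$. Independently of the reports, draw $\lambda\in[0,\ell]$ with*

$$\Pr[\lambda\le t]=(1-\rho)\,\frac{2-t}{1-t}\qquad(0\le t\le\ell),$$

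*and run $\mathrm{PVCG}_\lambda$. This mechanism is admissible for every draw. It has share $\rho$ and deficit rate $\frac{n-1}2a_{\rm rand}(\rho)$.*

*Proof.* The distribution has an atom of mass $2(1-\rho)$ at $0$ and density $(1-\rho)/(1-t)^2$ on $(0,\ell]$. Its total mass is $1$. Admissibility follows from Proposition 2.

By (2), $\mathbb E\lambda=\int_0^\ell\Pr[\lambda>t]\,dt=a_{\rm rand}(\rho)$. The deficit bound now follows from Proposition 3, since no allocation has surplus above $S^*$.

For the share, fix a profile. Let $\Gamma(\lambda)$ and $W(\lambda)$ be the values of $G^*$ and $W$ under $\mathrm{PVCG}_\lambda$. Then
$$\Gamma(\lambda)=\max_{x\le\bar x}\big[S(x)+(1-\lambda)(MS-S)(x)\big].$$
This is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. Where it is differentiable, its derivative is $-(MS-S)(x)$ at the selected $x$. Hence, almost everywhere,
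$$W(\lambda)=\Gamma(\lambda)+(1-\lambda)\Gamma'(\lambda),\qquad\text{that is,}\qquad \frac{W(\lambda)}{(1-\lambda)^2}=\frac{d}{d\lambda}\,\frac{\Gamma(\lambda)}{1-\lambda}.$$

Integrating against the distribution of $\lambda$ gives
$$\mathbb E\,W(\lambda)=(1-\rho)\Big[2W(0)-\Gamma(0)+\frac{\Gamma(\ell)}{1-\ell}\Big].$$
Proposition 3 gives $2W(0)\ge\Gamma(0)$ and $\Gamma(\ell)\ge S^*$. Since $(1-\rho)/(1-\ell)=\rho$, the right side is at least $\rho S^*$. ∎

The lower bounds use the standard envelope argument (Myerson 1981).

**Lemma 2.** *Fix the capacity of producer $i$ and the others' types. Let $i$ have cost $t\varphi(x_i)$, where $0\le\varphi\le1$ and $t\in[\gamma,\gamma']$. In an admissible mechanism, let $U(t)$ be its utility and let $Q(t)=\mathbb E\varphi(x_i)$. Then*
$$U(\gamma)\ge\int_\gamma^{\gamma'}Q(t)\,dt.$$
*The same holds for interim quantities in a Bayesian feasible mechanism whose type space contains this interval.*

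*Proof.* Truthfulness gives $U(t')\ge U(t)-(t'-t)Q(t)$ for all $t,t'$. So $U$ is convex and Lipschitz, with $U'=-Q$ almost everywhere. Integrate and use $U(\gamma')\ge0$. ∎

Call a profile *linear* if inputs are scalar, all capacities equal $1$, and $c_i(x_i)=\gamma_ix_i$ with $\gamma_i\in[0,1]$. For an integer $K\ge1$, define on $[0,1]^n$

$$v_K(x)=1-\prod_i(1-x_i)+\prod_ix_i^K.$$

Any one producer can create the first unit of value, but the second unit needs everyone.

This technology is smooth and nondecreasing. To check Assumption 1, take disjoint nonempty sets $A,B$, and put $\alpha=1-\prod_{i\in A}(1-x_i)$ and $\beta=1-\prod_{i\in B}(1-x_i)$. Then $v_K(x_A)=\alpha$ and $v_K(x_B)=\beta$. For any $i\in A$ and $j\in B$, we have $x_i\le\alpha$ and $x_j\le\beta$, so
$$v_K(x_{A\cup B})\le\alpha+\beta-\alpha\beta+x_ix_j\le\alpha+\beta.$$

We will use only the following properties of $v=v_K$:

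$$v(1,\dots,1)=2,\qquad v(x)\le1+\min_ix_i^K\quad\text{on }[0,1]^n. \tag{5}$$

**Proposition 5 (Lower bounds on the deficit).** *Let $v$ satisfy (5). Suppose a mechanism is admissible on linear profiles, with share $\rho\ge\frac12$ and deficit rate $\kappa$ on those profiles.*

*(a) If $K=1$, then $\kappa\ge\frac n2a_{\rm rand}(\rho)-1$.*

*(b) If $K\ge2$ and the mechanism is deterministic, then $\kappa\ge\frac n2\int_0^\ell t^{1/(K-1)}dt-1$.*

*Proof.* Give producer $i$ unit cost $t\in(0,\ell)$ and everyone else cost $0$. Using all inputs yields surplus $2-t$. By (5),

$$1+\mathbb E\big[x_i^K-tx_i\big]\ \ge\ W\ \ge\ \rho(2-t)=1+\rho(\ell-t).$$

In case (a), this gives $\mathbb Ex_i\ge\rho(\ell-t)/(1-t)$. In case (b), it gives $x_i^K>tx_i$, so $x_i>t^{1/(K-1)}$.

Let $I$ be the integral of the relevant bound over $(0,\ell)$. In case (a), $I=a_{\rm rand}(\rho)$ by (2). By Lemma 2, every producer has utility at least $I$ at the profile where all costs are zero. At that profile $W\le S^*=2$. Hence $2\kappa\ge D\ge nI-2$. ∎

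Let $\kappa_n^{\rm rand}(\rho)$ be the infimum of those $\kappa\ge0$ for which every subadditive technology on $n$ producers has an admissible mechanism with share $\rho$ and deficit rate $\kappa$. Define $\kappa_n^{\rm det}(\rho)$ in the same way for deterministic mechanisms.

**Theorem 1 (The efficiency–deficit frontiers).** *For all $n\ge2$ and $\rho\in[\frac12,1]$,*

$$\frac n2\,a_{\rm det}(\rho)-1\ \le\ \kappa_n^{\rm det}(\rho)\ \le\ \frac{n-1}2\,a_{\rm det}(\rho),$$

$$\frac n2\,a_{\rm rand}(\rho)-1\ \le\ \kappa_n^{\rm rand}(\rho)\ \le\ \frac{n-1}2\,a_{\rm rand}(\rho).$$

*The lower bounds already hold for smooth technologies, known capacities and linear costs.*

*Proof.* Proposition 3 with $\lambda=\ell$ gives the deterministic upper bound. Proposition 4 gives the randomized upper bound for $\rho<1$, and $\lambda=1$ covers $\rho=1$. For the lower bounds, apply Proposition 5(a) to $v_1$, and apply Proposition 5(b) to $v_K$ with $K\to\infty$. ∎

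The table shows the limit of $\kappa_n(\rho)/n$.

| Share $\rho$ | 0.5 | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Deterministic | 0 | 0.167 | 0.333 | 0.444 | 0.5 |
| Randomized | 0 | 0.019 | 0.113 | 0.290 | 0.5 |

The last column applies to PVCG itself. With the technology $v_1$ on linear profiles, any adjustment payments that preserve individual rationality leave a deficit of at least $(\frac n2-1)S^*$ at some profile. This holds however the payments are learned.

**Corollary 1 (The budget-balanced share).** *Under Assumption 1, $\mathrm{PVCG}_0$ is admissible and budget balanced, and has share $\frac12$. For a technology satisfying (5) with $K=1$, no admissible budget-balanced mechanism has share above $\frac12+\frac1{\sqrt n}$.*

*Proof.* The first statement is Propositions 2 and 3 with $\lambda=0$. For the second, let the share be $\rho\ge\frac12$. Proposition 5(a) gives $a_{\rm rand}(\rho)\le2/n$. By (2), $a_{\rm rand}(\rho)\ge\rho\ell^2/2\ge(2\rho-1)^2/2$. So $2\rho-1\le2/\sqrt n$. ∎

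Knowing an independent prior does not raise the constant.

**Proposition 6 (The barrier for Bayesian mechanisms).** *For the technology $v_1$, there is an i.i.d. prior on linear profiles under which every Bayesian feasible mechanism satisfies*
$$\mathbb EW\le\Big(\frac12+O\Big(\frac{\ln n}{\sqrt n}\Big)\Big)\mathbb ES^*.$$

*Proof.* Let $\tau=n^{-1/2}$ and $\eta=(\ln n)/n$. Each $\gamma_i$ equals $\tau$ with probability $\eta$, and $0$ otherwise. Using all inputs shows that $\mathbb ES^*\ge2-n\eta\tau$.

Put $z=\min_ix_i$. By (5), $\mathbb EW\le1+\mathbb Ez$. A producer with cost $0$ can report $\tau$, so its interim utility is at least $\tau\,\mathbb E[x_i\mid\gamma_i=\tau]$. Therefore

$$2\ge\mathbb EW\ge\sum_i\mathbb EU_i\ge\frac{(1-\eta)\tau}{\eta}\,\mathbb E\sum_{i:\gamma_i=\tau}x_i\ge\frac{(1-\eta)\tau}{\eta}\big(\mathbb Ez-(1-\eta)^n\big).$$

Here $(1-\eta)^n\le1/n$ and $\eta/\tau=n\eta\tau=(\ln n)/\sqrt n$. Thus $\mathbb Ez=O((\ln n)/\sqrt n)$, and the claim follows. ∎

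A technology is *pooled* if $v(x)=g(\sum_ix_i)$, where $g:\mathbb R_+^d\to\mathbb R_+$ is nondecreasing and locally Lipschitz, with $g(0)=0$. This describes a model whose quality depends on the combined data and not on who supplied them.

Let $\rho(g)$ be the supremum of the shares that admissible budget-balanced mechanisms can guarantee for every $n$. Randomization is allowed, and the types are all those of Section 3.

**Theorem 2 (Zero or at least one half).** *If $g(y+y')\le g(y)+g(y')$ for all $y,y'$, then $\rho(g)\ge\frac12$. Otherwise $\rho(g)=0$, even with two producers, known capacities and smooth one-parameter costs. The constant $\frac12$ cannot be raised.*

*Proof.* If $g$ is subadditive, then Assumption 1 holds and Corollary 1 applies.

Now suppose that $\Delta=g(y_1+y_2)-g(y_1)-g(y_2)>0$. Give two producers the capacities $y_1$ and $y_2$. Let $L>0$ be an $\ell_1$-Lipschitz constant of $g$ on the box $[0,y_1+y_2]$. Fix a smooth nondecreasing $\chi:\mathbb R_+\to[0,1]$ with $\chi(0)=0$ and $\chi(u)\ge\min(u,1)$. The costs are $\gamma_i\varphi(x_i)$, where
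$$\varphi(y)=\chi\big(3L\|y\|_1/\Delta\big).$$

Put $s(\gamma)=g(y_1+y_2)-\gamma_1-\gamma_2$, and consider the nonempty region
$$R=\{\gamma:\ \gamma_i\ge g(y_i)+\Delta/3\text{ for }i=1,2,\ \ s(\gamma)>0\}.$$

Fix $\gamma\in R$. If $\varphi(x_i)<1$, the cost of $x_i$ is at least $L\|x_i\|_1$, so replacing $x_i$ by $0$ does not lower the surplus. A producer working alone with $\varphi(x_i)=1$ yields negative surplus. Hence
$$S(x)\le s(\gamma)\cdot\mathbf 1\{\varphi(x_1)=\varphi(x_2)=1\},\qquad S^*\ge s(\gamma).$$

Take an admissible budget-balanced mechanism with share $\rho$. Let $P(\gamma)$ be its probability of the event in this indicator, and let $P_0=\inf_RP$. Then $\rho\le P_0\le1$.

Raising one cost parameter by less than $s(\gamma)$ keeps the profile in $R$. Lemma 2 therefore gives $U_i\ge P_0\,s(\gamma)$ for both producers. By budget balance,
$$2P_0\,s(\gamma)\le U_1+U_2\le W\le P(\gamma)\,s(\gamma).$$
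Dividing by $s(\gamma)$ and taking the infimum over $R$ gives $2P_0\le P_0$. So $P_0=0$ and $\rho=0$.

For the last statement, take $d=1$ and
$$g_n(y)=\min(y,1)+\min\big((y-n+1)^+,1\big).$$
This function is $1$-Lipschitz, and it is subadditive. Indeed, if $y,y'\ge1$, then $g_n(y)+g_n(y')\ge2\ge g_n(y+y')$. If $y<1$, then $g_n(y+y')\le y+g_n(y')=g_n(y)+g_n(y')$, and the case $y'<1$ is symmetric.

With $n$ producers, $g_n$ satisfies (5) for $K=1$, because $\sum_jx_j-n+1\le x_i$ on $[0,1]^n$. Corollary 1 gives $\rho(g_n)\le\frac12+\frac1{\sqrt n}$. ∎

## 6 Adjusting the Auction for Synergies

Synergies are the main motivation of Cong et al., and Theorem 2 shows that they can rule out every multiplicative guarantee. A guarantee with an additive loss is still possible, through an explicit adjustment of the objective.

Say that $v$ has *synergy at most* $\sigma\ge0$ if
$$v(x_{A\cup B})\le v(x_A)+v(x_B)+\sigma$$
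for all $x$ and all disjoint $A,B$. Write $H_n=\sum_{j=1}^n1/j$.

**Theorem 3.** *Every technology with synergy at most $\sigma$ has a deterministic, admissible, budget-balanced mechanism that satisfies*
$$W\ge\tfrac12\,(S^*-\sigma H_n)$$
*at every profile.*

*Proof.* Let $k(x)$ be the number of producers with $x_i\ne0$. Following the harmonic charge of Blumrosen and Dobzinski (2014), put
$$\pi(x)=\sigma\sum_{j=2}^{k(x)}\frac1j.$$
Run the four steps of Section 4 with the objective $Mv-\pi-\sum_i\hat c_i$. It is upper semicontinuous, so the maxima exist. The proof of Proposition 2 applies unchanged. Under truthful reports, $G=MS-\pi$.

Let $\sigma_x=\sigma$ if $k(x)\ge2$, and $\sigma_x=0$ otherwise. Every allocation satisfies

$$(MS)(x)\ge S(x)-\sigma_x. \tag{6}$$

If $k(x)\le1$, then $(MS)(x)=S(x)$ by (1). Otherwise, average the inequalities $s_j+s_{n-j}\ge s_n-\sigma$ as in Lemma 1.

The first part of Lemma 1 holds for every technology. It gives
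$$\sum_i\big[(MS)(x)-(MS)(x_{N\setminus\{i\}})\big]=2n(m_n-m_{n-1})=2S(x)-(MS)(x).$$
Also, $\sum_i[\pi(x)-\pi(x_{N\setminus\{i\}})]=\sigma_x$.

At the selected allocation $x$, we have $U_i\le G(x)-G(x_{N\setminus\{i\}})$. Hence

$$0\le\sum_iU_i\le2W-(MS)(x)-\sigma_x\le W, \tag{7}$$

where the last step uses (6). So the mechanism is budget balanced.

Let $x^*$ be an efficient allocation. By (7) and then (6),
$$2W\ge(MS)(x)\ge G(x)\ge G(x^*)\ge S^*-\sigma-\sigma(H_n-1)=S^*-\sigma H_n.\qquad∎$$

Corollary 1, where $\sigma=0$, shows that the factor $\frac12$ cannot be raised. The next result shows that the coefficient $1$ of $\sigma H_n$ cannot be lowered, whatever positive constant replaces $\frac12$.

**Proposition 7 (The additive loss is necessary).** *For large $n$, there are a smooth superadditive technology with synergy at most $1$ and an i.i.d. prior on linear profiles such that*
$$\mathbb ES^*\ge\ln n-O(\ln\ln n),$$
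*while every Bayesian feasible mechanism has $\mathbb EW=O(1/\ln n)$.*

*Proof.* Let $z(x)=1-\prod_i(1-x_i)$ and $v(x)=\sum_ix_i-z(x)$ on $[0,1]^n$. This technology is nondecreasing. Merging disjoint groups $A$ and $B$ adds $z(x_A)z(x_B)\in[0,1]$ to their value. Note that $x_i\le z(x)\le1$.

Put $r=1-1/\ln n$, $\alpha=r/n$ and $\delta=(\ln n)^{-4}$. Let $\gamma_i=1-w_i$, where the $w_i\in[\alpha,\delta]$ are independent and
$$\Pr[w_i\ge t]=\alpha/t\qquad(\alpha\le t\le\delta).$$
Then $S(x)=\sum_iw_ix_i-z(x)$. The sum $T=\sum_iw_i$ satisfies
$$\mathbb ET=r\Big(1+\ln\frac\delta\alpha\Big)=\ln n-O(\ln\ln n),\qquad \operatorname{Var}T\le n\,\mathbb Ew_1^2\le2\delta.$$
Using all inputs gives $\mathbb ES^*\ge\mathbb ET-1$.

Let $Q_i(t)=\mathbb E[x_i\mid w_i=t]$. By Lemma 2, type $w$ has interim utility at least $\int_\alpha^wQ_i(t)\,dt$. Thus
$$\mathbb EU_i\ge\int_\alpha^\delta Q_i(t)\frac\alpha t\,dt,\qquad\text{while}\qquad \mathbb E[w_ix_i]=\int_\alpha^\delta Q_i(t)\frac\alpha t\,dt+\delta\,\mathbb E\big[x_i\mathbf 1\{w_i=\delta\}\big].$$

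Let $Y=\delta\cdot|\{i:w_i=\delta\}|$. It has mean $r$ and variance at most $\delta$. Since $\mathbb ED\le0$,
$$\mathbb Ez\le\sum_i\big(\mathbb E[w_ix_i]-\mathbb EU_i\big)\le\mathbb E[zY].$$
By Cauchy–Schwarz and $z^2\le z$,
$$(1-r)\,\mathbb Ez\le\mathbb E[z(Y-r)]\le\sqrt{\delta\,\mathbb Ez}.$$
So $\mathbb Ez\le\delta/(1-r)^2=(\ln n)^{-2}$. Finally,
$$\mathbb EW\le\mathbb E[zT]\le\mathbb ET\cdot\mathbb Ez+\sqrt{\operatorname{Var}T}=O(1/\ln n).\qquad∎$$

## 7 Conclusions and Future Work

For subadditive technologies, smoothing the objective of PVCG lets a coalition finance half of the optimal surplus from its own income. Every larger constant share needs a worst-case subsidy linear in the number of producers. The auctions $\mathrm{PVCG}_\lambda$, and lotteries over them, attain the least such subsidy to within $S^*$. For pooled inputs with nonconvex costs allowed, no positive budget-balanced share survives beyond subadditivity.

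Three questions remain open. We do not know whether one half is attainable, with ex-post budget balance, from polynomially many demand queries to $v$. The impossibility in Theorem 2 uses costs close to lump sums, and the boundary may lie elsewhere for convex costs. Finally, we have shown that the two coefficients of Theorem 3 are optimal separately, but we have not determined the best guarantee for each value of $S^*/(\sigma H_n)$.

## References

Bei, X.; Li, B.; Wu, W.; and Zhou, S. 2026. Second-best gains from trade in matching markets. arXiv:2609.18724.

Blumrosen, L., and Dobzinski, S. 2014. Reallocation mechanisms. arXiv:1404.6786.

Calvo, E., and Santos, J. C. 1997. Potentials in cooperative TU-games. *Mathematical Social Sciences* 34.

Cong, M.; Weng, X.; Yu, H.; Qu, J.; and Yiu, S. M. 2020. Optimal procurement auction for cooperative production of virtual products: Vickrey-Clarke-Groves meet Crémer-McLean. arXiv:2007.14780.

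Crémer, J., and McLean, R. P. 1985. Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. *Econometrica* 53.

Cui, S.; Huang, H.; Sun, Y.; and Xue, C. 2026. Budget-feasible mechanisms for submodular welfare maximization in procurement auctions. arXiv:2605.00411.

Deng, Y.; Karbasi, A.; Mirrokni, V.; Paes Leme, R.; Velegkas, G.; and Zuo, S. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

Dobzinski, S.; Mehta, A.; Roughgarden, T.; and Sundararajan, M. 2018. Is Shapley cost sharing optimal? *Games and Economic Behavior* 108.

Dobzinski, S., and Ovadia, S. 2017. Combinatorial cost sharing. arXiv:1704.08480.

Dubey, P.; Neyman, A.; and Weber, R. J. 1981. Value theory without efficiency. *Mathematics of Operations Research* 6.

Eden, A.; Goldner, K.; Kerner, E.; and Tsilivis, T. 2026. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101.

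Feige, U. 2009. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39.

Feigenbaum, J.; Krishnamurthy, A.; Sami, R.; and Shenker, S. 2003. Hardness results for multicast cost sharing. *Theoretical Computer Science* 304.

Filmus, Y., and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43.

Hart, S., and Mas-Colell, A. 1989. Potential, value, and consistency. *Econometrica* 57.

Mailath, G. J., and Postlewaite, A. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6.
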